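# A Short Proof of Safe Navigation among Separated Moving Balls using Retuned Density Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan, Moyalan and Vaidya state that the gradient of a time-varying density function steers almost every initial state of a single integrator to a target while avoiding moving obstacles. Their theorem is false as stated, and we give two planar counterexamples. We then give a short proof of its conclusion after the density is retuned. The result holds in dimension at least two, for uniformly separated spherical obstacles with bounded positions and velocities, and for all sufficiently large gains. We choose the distance function and the tuning parameters, but keep the form of the density and of the controller. The same proof covers the quadratic distance function if its offset is large and each obstacle factor carries a suitable position-dependent exponent. It consists of one Laplacian computation at the critical points, followed by Liouville's formula.

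## 1 Introduction

A robot among moving obstacles has to reach its target without a collision. Feedback laws that follow the gradient of a single function are attractive for this task because they require no online planning.

For static obstacles, such laws go back to artificial potentials [1]. The navigation functions of Koditschek and Rimon [2] exclude spurious attractors among spherical obstacles by comparing the curvature of an obstacle with that of the level sets of the attractive potential. Paternain, Koditschek and Ribeiro [3] extend this comparison to convex data and show that navigation can fail without it. For moving obstacles, guarantees are available for certain reactive laws [4]. Barrier functions [5] certify avoidance, but not convergence.

Density functions offer another route to convergence. Rantzer [6] showed that a flow which expands a suitable weighted volume converges from almost every (a.e.) initial state, and Masubuchi and Kikuchi [7] treated time-varying systems. Loizou and Jadbabaie [8] built densities from navigation functions. The role of the critical points in this method was recognized by Dimarogonas and Kyriakopoulos [9], and Angeli [10] noted that a saddle with negative divergence is an obstruction to it.

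The closest work is that of Narayanan, Moyalan and Vaidya [11], which extends the static construction of [12]. Their controller is

$$
u=\beta\nabla\rho,\qquad \rho=\frac{\prod_k\Psi_k}{(V+\kappa)^\alpha},\tag{1}
$$

where $V$ is a distance function to the target and $\Psi_k$ rises from $\theta$ on the $k$th obstacle to $1$ away from it. Theorem 1 of [11] asserts a.e. safe navigation for every $V$ obeying certain quadratic bounds, with $\theta$ small and $\alpha,\beta$ above stated thresholds. **That statement is false, so we cannot prove it as written.** The threshold for $\alpha$ can drive the robot through an obstacle, and for some admissible $V$ no choice of parameters works.

Our main contribution is a short proof of a corrected theorem. For uniformly separated balls in $\mathbb R^n$, $n\ge2$, with bounded positions and velocities, we choose $V$ and constant parameters for which (1) is safe from every initial state and converges from almost every one. The idea is to make the peak repulsion of each obstacle only slightly stronger than the attraction. The peak then acts as a barrier. The equilibria behind the obstacle lie near the peak, where radial contraction is weak, so the flow expands volume there. This replaces the termwise divergence estimates, the integrability condition and the convergence criterion used in [11]. The proof also covers $V=\|x\|^2$ when $\kappa$ is large and the factors $\Psi_k$ carry exponents.

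Section 2 recalls the one classical result that we use. Section 3 gives the construction and the theorems for moving obstacles and moving targets. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Preliminaries and Notations

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $m$ for Lebesgue measure, and $B_R$ for the closed ball of radius $R$ about the origin. The operators $\nabla$ and $\Delta$ act on the state $x\in\mathbb R^n$. The initial set is $X_0$. As in [11], the unsafe sets are balls,

$$
X_{u_k}(t)=\{x:\|x-c_k(t)\|\le r_k\},\qquad k=1,\dots,L.
$$

**Lemma 1 (Liouville's formula [13, Ch. V]).** *Let $F(t,x)$ and $D_xF(t,x)$ be continuous. The solution map $\varphi_t:x(0)\mapsto x(t)$ of $\dot x=F(t,x)$ is a $C^1$ diffeomorphism from its open domain onto its image. Its Jacobian $J=\det D\varphi_t$ equals $1$ at $t=0$ and satisfies*

$$
\frac{d}{dt}\log J=(\nabla\cdot F)(t,x(t)).
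$$

## 3 Dynamic Safe Navigation

**Problem 1.** *For $\dot x=u$, find a feedback under which the trajectory from a.e. point of $X_0$ converges to the target and satisfies $x(t)\notin X_{u_k}(t)$ for all $k$ and all $t\ge0$.*

Until Section 3.2.2, the target is the origin.

**Assumption 1.** *We have $n\ge2$, and there are constants $d,R>0$ and $v\ge0$ such that the following hold for all $t\ge0$.*

1. *The sets $X_{u_k}(t)$ lie in $B_{R-d}$, at distance at least $2d$ from one another and from the origin.*
2. *The set $X_0$ lies in $B_R$, at distance at least $2d$ from every $X_{u_k}(0)$.*
3. *Each $c_k$ is $C^1$, and $\|\dot c_k(t)\|\le v$.*

**Remark 1.** These are the conditions on the environment in [11, Assumption 2], whose separation condition we read as applying also to pairs of obstacles. The restriction $n\ge2$ is necessary, since an obstacle cannot be passed on a line.

### 3.1 Construction of Time-Varying Density Functions

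We use the inverse bump functions of [11]. Let $f(\tau)=e^{-1/\tau}$ for $\tau>0$ and $f(\tau)=0$ otherwise. Fix any $\theta\in(0,1)$. For a sensing radius $s_k\in(r_k,r_k+d]$, put

$$
\psi_k(r)=\theta+\frac{(1-\theta)f(\tau)}{f(\tau)+f(1-\tau)},\qquad \tau=\frac{r^2-r_k^2}{s_k^2-r_k^2},
$$

and $\Psi_k=\psi_k(\|x-c_k\|)$. The function $\psi_k$ is smooth and nondecreasing on $[0,\infty)$. It equals $\theta$ for $r\le r_k$ and $1$ for $r\ge s_k$.

The repulsion of the $k$th obstacle is measured by $h_k=\psi_k'/\psi_k\ge0$. Let $M_k>0$ be its maximum, and fix $a_k\in(r_k,s_k)$ with $h_k(a_k)=M_k$. Once the sensing radii are chosen, we fix $\varepsilon>0$ so small that, for every $k$,

$$
h_k(r)\ge\frac{M_k}{1+\varepsilon}\quad\Longrightarrow\quad\frac{h_k'(r)}{h_k(r)}>-\frac d{R^2}.\tag{2}
$$

This is possible because, as $\varepsilon\downarrow0$, the compact set defined on the left shrinks to the set of maximizers of $h_k$, where $h_k'=0$.

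Writing $c=(c_1,\dots,c_L)$, we define

$$
\rho(x,c)=\frac{\prod_{k=1}^L\Psi_k^{\gamma_k}}{(V(x)+\kappa)^\alpha}\tag{3}
$$

according to either of the following designs.

**Design A (the density (1), with constant parameters).** Take $\gamma_k=1$ and any $\kappa>0$. Choose the sensing radii so that all $M_k$ have a common value $M$. Every sufficiently large $M$ can be obtained, since $M_k$ is continuous in $s_k$ and

$$
(s_k-r_k)M_k\ge\int_{r_k}^{s_k}h_k\,dr=\log(1/\theta).
$$

Choose a smooth function $q$, positive on $(0,\infty)$, with $q(z)=z$ near $0$ and $q(z)=1$ for $z\ge d$. Set

$$
V(x)=\kappa\exp\Big(\int_0^{\|x\|}q(z)\,dz\Big)-\kappa,\qquad \alpha=\frac{M}{1+\varepsilon}.
$$

This $V$ is smooth. On bounded sets, $V/\|x\|^2$ and $(\partial_jV)/x_j$ lie between positive constants. Hence $V$ satisfies the bounds of [11, Assumption 2.5] on every bounded workspace where $\|x\|^2$ does.

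**Design B (quadratic distance, with exponents).** Take $V(x)=\|x\|^2$, any $\kappa\ge R^2$, any $\alpha>0$ and any $s_k\in(r_k,r_k+d]$. Set

$$
q(z)=\frac{2z}{z^2+\kappa},\qquad \gamma_k=\frac{(1+\varepsilon)\,\alpha\, q(\|c_k\|+a_k)}{M_k}.
$$

In both designs, $\nabla\log(V+\kappa)=q(\|x\|)\,x/\|x\|$, and

$$
0\le q'(z)\le \frac{q(z)}z\quad\text{for } d\le z\le R,\tag{4}
$$

$$
\gamma_kM_k=(1+\varepsilon)\,\alpha\,q(\|c_k\|+a_k).\tag{5}
$$

For Design B, (4) follows from $zq'/q=(\kappa-z^2)/(\kappa+z^2)$.

Let $K$ be the set of pairs $(x,c)$ such that the obstacle positions $c$ satisfy Assumption 1.1 and

$$
d\le\|x\|\le R,\qquad \|x-c_k\|\ge a_k\quad\text{for all }k.
$$

The set $K$ is compact, and $\rho$ is smooth and positive near it. Write $\nu_k=(x-c_k)/\|x-c_k\|$.

**Lemma 2.** *For $n\ge2$ and either design, the following hold on $K$.*

1. *If $\|x-c_k\|=a_k$, then $\nu_k\cdot\nabla\rho>0$.*
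2. *If $\nabla\rho=0$, then $\Delta\rho>0$.*

The proof is a short computation, given in the Appendix.

### 3.2 Almost Everywhere Safe Navigation

#### 3.2.1 Dynamic Unsafe Set

The closed-loop system is

$$
\dot x=\beta\nabla\rho(x,c(t)).\tag{6}
$$

**Theorem 1 (Dynamic Unsafe Set).** *Let Assumption 1 hold, and let $\rho$ be given by Design A or Design B. There is $\beta_0\ge0$ such that, for every $\beta>\beta_0$, all trajectories of (6) from $X_0$ stay in $B_R$ and avoid the unsafe sets for all time, and almost all of them converge to the origin. The design and $\beta_0$ depend on the environment only through $n,d,R,v$ and $r_1,\dots,r_L$.*

**Proof.** The open sets $\{\Delta\rho+\lambda\|\nabla\rho\|^2>0\}$ increase with $\lambda$ and cover $K$ by Lemma 2.2. One of them therefore contains $K$. By compactness and Lemma 2.1, there are $\lambda,\eta>0$ such that, on $K$,

$$
\Delta\rho+\lambda\|\nabla\rho\|^2\ge\eta,\qquad\text{and}\qquad \nu_k\cdot\nabla\rho\ge\eta\ \text{ when }\|x-c_k\|=a_k.
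$$

The explicit time derivative $\partial_t\rho=\sum_k\nabla_{c_k}\rho\cdot\dot c_k$ satisfies $|\partial_t\rho|\le Cv$ on $K$, where $C=\max_K\sum_k\|\nabla_{c_k}\rho\|$. Take

$$
\beta>\beta_0:=\max\{1,\lambda C\}\,v/\eta .
$$

**Avoidance:** No open sensing ball meets the regions $0<\|x\|\le d$ and $\|x\|\ge R$. There the norm obeys the autonomous scalar equation

$$
\frac d{dt}\|x\|=-\frac{\alpha\beta\,q(\|x\|)}{(V+\kappa)^\alpha}<0.\tag{7}
$$

Thus trajectories from $X_0$ stay in $B_R$ and exist for all time. Initially $\|x-c_k\|>a_k$ for every $k$. At a first time when one of these inequalities became an equality, we would have $(x,c)\in K$ and

$$
\frac d{dt}\|x-c_k\|=\nu_k\cdot(\beta\nabla\rho-\dot c_k)\ge\beta\eta-v>0,
$$

which is impossible. Hence $\|x(t)-c_k(t)\|>a_k>r_k$ for all $k$ and $t$.

**Convergence:** By (7), a trajectory that enters $B_d$ converges to the origin. By the first part, every other trajectory from $X_0$ starts in the compact set

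$$
Z=\{x\in B_R:(\varphi_t(x),c(t))\in K\text{ for all }t\ge0\}.
$$

Along a trajectory from $Z$, Lemma 1 gives

$$
\frac d{dt}(\log J+\lambda\rho)=\beta\big(\Delta\rho+\lambda\|\nabla\rho\|^2\big)+\lambda\,\partial_t\rho\ \ge\ \mu,\tag{8}
$$

where $\mu=\beta\eta-\lambda Cv>0$. Consequently,

$$
m(B_R)\ \ge\ m(\varphi_t(Z))=\int_ZJ\,dx\ \ge\ e^{\mu t-\lambda\max_K\rho}\,m(Z).
$$

Letting $t\to\infty$ gives $m(Z)=0$. ∎

**Remark 2.** The avoidance step is the usual barrier argument [5]. The convergence step is Rantzer's volume argument [6, 7] with the weight $e^{\lambda\rho}$. Taking the weight to be a function of the potential follows [8], and the exponential is a standard convexification device. In [11] the weight is $\rho$ itself, and its divergence inequality is imposed even next to the obstacles. That requirement produces the large $\alpha$ examined in Section 4.1.

#### 3.2.2 Dynamic Target Set

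For a target $x_T(t)$, we use the feedforward term and the change of coordinates of [11]. Put $\tilde c_k=c_k-x_T$ and consider

$$
\dot x=\beta\nabla\rho\big(x-x_T(t),\tilde c(t)\big)+\dot x_T(t).\tag{9}
$$

**Theorem 2 (Dynamic Target Set).** *Let $x_T$ be $C^1$, and let Assumption 1 hold for the centers $\tilde c_k$ and the initial set $X_0-x_T(0)$. Take $\rho$ and $\beta_0$ from Theorem 1 for these data. If $\beta>\beta_0$, then all trajectories of (9) from $X_0$ avoid the unsafe sets, and almost all satisfy $x(t)-x_T(t)\to0$.*

**Proof.** The variable $y=x-x_T$ satisfies (6) with centers $\tilde c_k$, and $y-\tilde c_k=x-c_k$. Apply Theorem 1. ∎

The obstacles and the target may move simultaneously in this theorem.

## 4 Case Studies

Two examples show why [11, Theorem 1] has to be corrected. They are not used in the proofs above. Both have the planar workspace

$$
X=\{x\in\mathbb R^2:\|x\|\le10,\ \ x_1,x_2\ge\|x\|/4\},
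$$

the target $0$, and one static obstacle of radius $1$ centered at $c=(4,4)$. The initial set is the disc of radius $0.1$ about $(6,6)$.

The separation conditions of [11, Assumption 2] hold. The bounds required there on $\Psi$, including $|\partial_j\Psi|\le\bar c_{\Psi_x}$, hold by smoothness. The remaining requirement is that, on $X$ outside a small ball about the origin,

$$
\begin{gathered}
\underline d_V\|x\|^2\le V\le\bar d_V\|x\|^2,\qquad \underline d_{V_x}\|x\|\le|\partial_jV|\le\bar d_{V_x}\|x\|,\\
\partial_j^2V\le\bar d_{V_{x^2}},\qquad \underline c_x\le\|x\|\le\bar c_x,
\end{gathered}\tag{10}
$$

with positive constants.

### 4.1 Collisions under the Original Parameter Range

Take $V=\|x\|^2$, which satisfies (10) on $X$. Take the sensing radius $2$, any $\kappa\in(0,1]$, any $\theta\in(0,1)$ and any $\beta>0$. The Appendix of [11] chooses $\alpha$ to make the lower bound (13a) of that paper positive. Every such $\alpha$ satisfies

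$$
(2\alpha+1)\Big(\frac{\underline d_{V_x}\theta}{\bar d_V\bar c_x}\Big)^2>\frac{4\bar d_{V_x}\bar c_{\Psi_x}}{\underline d_V\bar c_x}+\frac{\bar d_{V_{x^2}}}{\kappa}.
$$

Evaluating (10) on the diagonal gives $\underline d_V\le1\le\bar d_V$, $\underline d_{V_x}\le\sqrt2\le\bar d_{V_x}$ and $\bar d_{V_{x^2}}\ge2$. Hence

$$
\frac{(4\alpha+2)\theta^2}{\bar c_x^{\,2}}>\frac{4\sqrt2\,\bar c_{\Psi_x}}{\bar c_x}+2.
$$

Since $\bar c_x\ge1$, it follows that $\sqrt2\,\bar c_{\Psi_x}<\alpha\theta^2/\bar c_x$. In the sensing region we have $1\le\|x\|\le\bar c_x$, so

$$
\|\nabla\log\Psi\|\le\frac{\sqrt2\,\bar c_{\Psi_x}}{\theta}<\frac{\alpha}{\|x\|}\le\alpha\|\nabla\log(V+\kappa)\|.
$$

Elsewhere $\nabla\Psi=0$. Thus $x\cdot\nabla\rho<0$ for all $x\ne0$.

The diagonal is invariant by symmetry, so the trajectory of (1) from $(6,6)$ reaches the center of the obstacle in finite time. By continuous dependence, all trajectories from a neighborhood of $(6,6)$ enter the obstacle. Avoidance fails on a set of positive measure.

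The gap in [11] is at the end of its avoidance argument. There $\theta$ is decreased while a set of colliding trajectories is held fixed, although both the flow and the admissible range of $\alpha$ depend on $\theta$.

### 4.2 A Distance Function for which No Tuning Succeeds

Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,4.25]$ and to $1$ on $[4.5,\infty)$. Put $\chi(x)=\chi_0(x_1)\chi_0(x_2)$ and

$$
V(x)=(1-\chi)\|x\|^2+17^2\chi\,\|x-c\|^2 .
$$

On the support of $\chi$ we have $17(x_j-4)\ge x_j$. Since also $\partial_j\chi\ge0$, we obtain $V\ge\|x\|^2$ and $\partial_jV\ge2x_j\ge\|x\|/2$ on $X$. The upper bounds in (10) hold because $V$ is smooth and equals $\|x\|^2$ near the origin.

Consider the points $c+r\nu$ with $r>1$, $\|\nu\|=1$ and both coordinates of $\nu$ greater than $1/2$. They form an open set containing $X_0$. On this set $\chi=1$, so the density in (1) depends on $r$ alone.

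Every trajectory from $X_0$ therefore stays on its ray from $c$ unless it touches the obstacle. None reaches the target safely, whatever the values of $\alpha,\beta,\theta,\kappa$ and the sensing radius. This is an extreme case of the curvature obstruction in [3]. It shows that a correct theorem must restrict $V$ beyond (10).

## 5 Conclusions

For uniformly separated balls with bounded positions and velocities in dimension at least two, the density controller solves the a.e. safe navigation problem when it is tuned by Design A or Design B and its gain is large. The proof needs only a barrier sphere around each obstacle and a positive Laplacian at the spurious critical points outside those spheres. The parameter rule of [11] and its freedom in the choice of $V$ cannot be retained. We have not decided whether $V=\|x\|^2$, with all exponents equal to one, admits a successful constant tuning in every such environment.

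## 6 Appendix

**Proof of Lemma 2.** Put $U=\log\rho$ and $z=\|x\|$. The open sensing balls are pairwise disjoint, and outside their union $\nabla U=-\alpha q(z)\,x/z\ne0$ on $K$. Both claims therefore concern a point in exactly one open sensing ball. Drop its index $k$ and write $r=\|x-c\|$. Then

$$
\nabla U=\gamma h(r)\,\nu-\alpha q(z)\,\frac xz.\tag{11}
$$

**On the barrier:** If $r=a$, then $d\le z\le\|c\|+a\le R$. By (4) and (5),

$$
\nu\cdot\nabla U\ge\gamma M-\alpha q(\|c\|+a)>0.
$$

**At a critical point:** If $\nabla U=0$, then (11) gives $\gamma h(r)=\alpha q(z)$ and $\nu=x/z$. Thus $c=(z-r)\nu$. Assumption 1.1 gives $\|c\|\ge r+d$, so $z=\|c\|+r$. Since $r\ge a$, (4) and (5) yield

$$
\gamma h(r)=\alpha q(z)\ge\alpha q(\|c\|+a)=\frac{\gamma M}{1+\varepsilon},
$$

and (2) applies. Take the divergence of (11), divide by $\gamma h(r)=\alpha q(z)$, and use (2), (4) and $n\ge2$:

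$$
\begin{aligned}
\frac{\Delta U}{\alpha q(z)}&=\frac{h'(r)}{h(r)}-\frac{q'(z)}{q(z)}+(n-1)\Big(\frac1r-\frac1z\Big)\\
&>-\frac d{R^2}+\frac1r-\frac2z\ =\ -\frac d{R^2}+\frac{\|c\|-r}{rz}\ \ge\ 0 .
\end{aligned}
$$

At a critical point $\Delta\rho=\rho\,\Delta U$, so $\Delta\rho>0$. ∎
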